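# A Sharp Bound on the Number of Switchings under the Hermes–Sussmann Condition, and Sampled-Data Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized control Lyapunov functions of Chrysafi and Tsinias are decreased by controls with one switching, whatever the order of the Lie brackets involved. We ask whether a bound independent of the order survives when their special sums of brackets are replaced by arbitrary brackets, and their parity hypothesis by the Hermes–Sussmann condition. One switching is then not enough, but $n-1$ switchings are, where $n$ is the dimension of the state. More precisely, a smooth affine system whose brackets span the state space, and whose bad brackets are individually neutralized, is locally controllable in small time by small piecewise constant controls with at most $n-1$ switchings. The values and switching times are free. The same bound holds for decreasing a Lyapunov function under a truncated form of the condition, without a rank assumption. Both bounds are attained in every dimension.

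## I. Introduction

We consider systems
$$\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1.1}$$
with $C^\infty$ vector fields. For $m=1$, the Artstein–Sontag condition [2], [15] was relaxed by Tsinias and Theodosis [18] and by Chrysafi and Tsinias [7]. Where no input decreases a Lyapunov function $V$ to first order, they obtain a decrease from a Lie bracket. The brackets used in [7] are the fields $\lambda_{\kappa,j}$: the sum of all left-normed monomials $[\dots[[f,g],\cdot],\dots,\cdot]$ of length $\kappa$ that contain $g$ exactly $j$ times. They are combined with a parity hypothesis, which [7, Remark 2] relates to the condition of Hermes [8].

The controls in [7] switch only once, however large $\kappa$ is. This suggests a question. *Is this peculiar to the fields $\lambda_{\kappa,j}$? Under the Hermes condition itself, can the number of switchings be bounded independently of the order of the brackets?*

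We show that one switching is indeed peculiar to the $\lambda_{\kappa,j}$. We also show that under the conditions of Hermes and Sussmann, as formulated in Section II, the optimal bound is $n-1$. This is the number of switchings already required by a chain of $n$ integrators.

Local controllability under these conditions is due to Sussmann [16], [17]. See [4] for controllability along a trajectory, [1] for further developments, and [20] for a recent survey. The classical proofs cancel bad brackets by concatenating symmetric copies of controls. The number of pieces therefore grows with the length of the brackets, which is unbounded in any fixed dimension $n\ge2$. Switching bounds for some special classes are discussed in [6]. Krener's theorem [12] uses $n$ pieces, but only reaches an open set, which need not contain the initial point. Kawski's example [10] shows that small-time local controllability alone gives no bound. We know of no earlier bound depending only on $n$ for systems with drift under the Hermes–Sussmann condition. For other uses of brackets to decrease a function, see [11], [14].

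Our proof combines three tools: the graded approximation of [3], [4]; a dimension count that develops Krener's argument; and a Borsuk–Ulam argument for the groups $\mathbb Z_2^k$, of the kind used by Özaydin and Volovikov (see [19]). Counting sign changes by the Borsuk–Ulam theorem is familiar from the linear moment problem of Hobby and Rice [9].

Recall that (1.1) is *semiglobally asymptotically stabilizable by sampled-data feedback* (SDF-SGAS) if the following holds. For every ball centered at zero and every partition of $[0,\infty)$ with bounded increments, some control law depending on time and on the last sampled state makes zero stable and attracts the ball to it. The variant with bounded feedback is denoted BSDF-SGAS [7]. Let $\pi(t,x,u)$ be the trajectory starting at $x$. We use the following known criterion.

**Proposition 1** ([18, Proposition 2], [7, Proposition 1]). *Let $f(0)=0$ and let $V$ be continuous, positive definite and proper. Suppose that for each $x\ne0$ there are arbitrarily small $T>0$ and bounded measurable controls $u$ on $[0,T]$ with*
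$$V(\pi(T,x,u))<V(x),\qquad \max_{0\le t\le T}V(\pi(t,x,u))\le 2V(x). \tag{1.2}$$
*Then (1.1) is SDF-SGAS. If the controls are uniformly bounded for $x$ in bounded sets, it is BSDF-SGAS.*

Section II states the results and Section III proves them. Section IV gives an example showing that the bounds are sharp.

We write $XV=(DV)X$ and $[X,Y]=XY-YX$, and denote the flow of $X$ by $e^{tX}$. A control has *at most $k$ switchings* if its time interval splits into at most $k+1$ intervals on which the vector $u$ is constant.

## II. Main Results

By a *bracket* we mean a formal Lie monomial in $f,g_1,\dots,g_m$ containing at least one $g_i$. The $g_i$ themselves are brackets. The multidegree $\nu(\Delta)=(\nu_0,\dots,\nu_m)$ of a monomial $\Delta$ counts the occurrences of $f,g_1,\dots,g_m$.

A *weight* is a vector $w=(w_0,\dots,w_m)$ with $0\le w_0\le w_i$ and $w_i>0$ for all $i\ge1$. Put $w(\Delta)=w\cdot\nu(\Delta)$. At a point $x$, a bracket $\Delta$ is called

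- *bad* if $\nu_1,\dots,\nu_m$ are all even and, in case $f(x)=0$, also $\nu_0$ is odd;
- *neutralized* if $\Delta(x)$ lies in the span of the values at $x$ of brackets of strictly smaller weight.

**Proposition 2.** *Assume that the values of the brackets at $x$ span $\mathbb R^n$ and that, for some weight, every bad bracket is neutralized at $x$. Then for every $\mu>0$ and all sufficiently small $T>0$, there are neighborhoods $U$ of $x$ and $U'$ of $e^{Tf}x$ with the following property. Each point of $U$ can be steered to each point of $U'$ in time exactly $T$, by a control with $|u|\le\mu$ and at most $n-1$ switchings.*

**Remark 1.** For $m=1$, the weight $(0,1)$ covers the Hermes condition. At an equilibrium, the weight $(\theta,1)$ gives Sussmann's condition with parameter $\theta\in[0,1]$. For $m>1$ we require each bad bracket to be neutralized; the averaging over permutations of the inputs allowed in [17] is not covered. Our controls need not be bang-bang. At an equilibrium, Proposition 2 gives local dead-beat control with $n$ hold intervals in one short sampling period.

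The next result needs no rank assumption, and restricts only the brackets up to the weight of the one that acts on $V$.

**Proposition 3.** *Let $f(0)=0$ and let $V$ be smooth, positive definite and proper. Assume that each $x\neq0$ has one of the following properties.*

**A1:** *$(g_iV)(x)\ne0$ for some $i$.*

**A2:** *The sequence $(f^iV)(x)$, $i\ge1$, has a nonzero term, and the first such term is negative.*

**A3:** *There are a weight $w$ and a bracket $\Delta$, both depending on $x$, such that*
$$(\Delta V)(x)\ne0,\qquad (f^iV)(x)=0\ \text{ for all } i\ge1\text{ with } iw_0\le w(\Delta), \tag{2.1}$$
*and every bad bracket of weight at most $w(\Delta)$ is neutralized at $x$.*

*Then for each $x\ne0$ and all sufficiently small $T>0$, (1.2) holds for a control with at most $n-1$ switchings. In particular, (1.1) is SDF-SGAS. It is BSDF-SGAS if also $fV\le\xi(|x|)\sum_i|g_iV|$ for some continuous $\xi\ge0$.*

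**Remark 2.** In A3 the bracket $\Delta$ is arbitrary, and products of brackets need not annihilate $V$ as they must in [7]. In exchange, neutralization is a condition on vectors and not only on derivatives of $V$. The bound $n-1$ refers to one decreasing step (1.2). A prescribed sampling interval may contain several such steps.

Our last result explains the special role of the fields $\lambda_{\kappa,j}$.

**Proposition 4.** *Let $m=1$ and $1\le j\le N$. Let $\Delta$ be a formal Lie polynomial of multidegree $(N+1-j,j)$ that is not a multiple of $\lambda_{N+1,j}$. Then there exist a system (1.1), a smooth function $V$ and a point $x$ such that:*

1. *$(\Delta V)(x)\ne0$;*
2. *$(WV)(x)=0$ for every nonempty word $W$ in $f,g$ of any other multidegree;*
3. *$V$ is constant along every trajectory from $x$ whose control has at most one switching.*

**Remark 3.** For odd $j$, item 2 gives all the vanishing hypotheses of [7, Proposition 2, P2(i)] at $x$. Hence in that pointwise one-switching criterion, $\lambda_{N+1,j}$ can be replaced only by its nonzero multiples. For instance, $[[f,g],[[f,g],g]]$ cannot replace $\lambda_{5,3}$.

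## III. Proof of Main Results

We begin with two lemmas. The first uses these standard facts of real algebraic geometry [5, Chapters 2 and 9]:

- a semialgebraic set is a finite union of smooth semialgebraic manifolds, and has the same dimension as its Zariski closure;
- products of irreducible algebraic sets, and Zariski closures of their polynomial images, are irreducible;
- a proper algebraic subset of an irreducible algebraic set has smaller dimension.

Let $\hat X_0,\dots,\hat X_m$ be polynomial vector fields on $\mathbb R^d$ whose Lie algebra has rank $d$ everywhere. Put $\hat X_v=\hat X_0+\sum v_i\hat X_i$ and $P=\mathbb R\times\mathbb R^m$. Assume that
$$\varphi(\zeta,(\tau,v))=e^{\tau\hat X_v}\zeta$$
is a polynomial map on $\mathbb R^d\times P$. For $(q_1,\dots,q_K)\in P^K$ define $\zeta_0=0$ and $\zeta_k=\varphi(\zeta_{k-1},q_k)$.

**Lemma 1.** *Let $S\subset P^K$ be a nonempty semialgebraic set, at each point of which the map $\zeta_K:P^K\to\mathbb R^d$ has rank less than $d$. Then*
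$$\dim S\le Km+\tfrac12\dim\zeta_K(S). \tag{3.1}$$

*Proof.* (a) Let $Y\subset\mathbb R^d$ be an irreducible algebraic set, and let $Y'\supset Y$ be the Zariski closure of $\varphi(Y\times P)$. We claim that
$$\dim Y'\ge\min\{d,\ \dim Y+2\}. \tag{3.2}$$

Since the flow of $\hat X_v$ is polynomial, it preserves an algebraic set exactly when $\hat X_v$ maps the ideal of that set into itself. The $v$ with this property form an affine subspace, possibly empty. For a nonempty set other than $\mathbb R^d$, this subspace is proper, by the Chow–Rashevskii theorem.

Suppose (3.2) fails. Then $Y'\ne\mathbb R^d$, so for $v$ outside a proper affine subspace the flow of $\hat X_v$ does not preserve $Y$. For such $v$, the Zariski closure of $\bigcup_\tau e^{\tau\hat X_v}Y$ is irreducible, strictly contains $Y$, and lies in $Y'$. Since $Y'$ is irreducible of dimension at most $\dim Y+1$, this closure equals $Y'$. Thus $Y'$ is preserved for a dense set of $v$, a contradiction.

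(b) Let $C\subset\mathbb R^d\times P$ be nonempty and semialgebraic. Let $c$ be its dimension, $a$ the dimension of its projection to $\mathbb R^d$, and $b=\dim\varphi(C)$. If $a,b<d$, we claim that
$$c\le m+\tfrac12(a+b). \tag{3.3}$$

The polynomial involution $(\zeta,\tau,v)\mapsto(e^{\tau\hat X_v}\zeta,-\tau,v)$ exchanges the roles of $a$ and $b$, so we may assume $a\le b$. If $c\le a+m$, we are done. Otherwise $c=a+m+1$. The Zariski closure of $C$ then contains $Y\times P$, for some $a$-dimensional irreducible component $Y$ of the closure of the projection. By (3.2) and $b<d$, we get $b\ge a+2$, and (3.3) follows.

(c) Choose a smooth semialgebraic manifold $M\subset S$ of dimension $\dim S$ on which the maps $\zeta_k$ and $(\zeta_{k-1},q_k)$ have constant ranks $a_k$ and $c_k$. These ranks are the dimensions of the images of $M$.

Every $a_k$ is less than $d$. Indeed, $\zeta_k$ depends only on $q_1,\dots,q_k$, and for fixed later parameters $\zeta_K$ is its image under a diffeomorphism. So (3.3) gives
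$$c_k-a_{k-1}\le m+\tfrac12(a_k-a_{k-1}).$$

In one tangent space $F_0$ of $M$, let $F_k$ be the common kernel of $dq_1,\dots,dq_k$. Then $F_K=0$, and $F_{k-1}\subset F_0\cap\ker d\zeta_{k-1}$. Therefore
$$\dim F_{k-1}-\dim F_k=\dim dq_k(F_{k-1})\le c_k-a_{k-1}.$$
Summing over $k$ and using $a_0=0$ gives (3.1). ∎

**Lemma 2.** *Let $\Gamma=\mathbb Z_2^k$ act continuously on a nonempty $(n-2)$-connected space $Y$. Let it act on $\mathbb R^n$ by sign changes of coordinates, each coordinate being reversed by some element. If $D:Y\to\mathbb R^n\setminus\{0\}$ is continuous and equivariant, there is a continuous $h:S^{n-1}\to Y$ such that $D\circ h$ has odd degree.*

*Proof.* For $n=1$ the assertion means that $D$ takes both signs, which is clear. Let $n\ge2$.

The group $\Gamma$ acts freely on $(S^n)^k$. Lift a cell structure from the quotient $(\mathbb{RP}^n)^k$. By connectivity, there is an equivariant map $H$ from the $(n-1)$-skeleton of $(S^n)^k$ to $Y$. Then $D\circ H$ defines a nowhere zero section, over the $(n-1)$-skeleton, of the bundle
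$$(S^n)^k\times_\Gamma\mathbb R^n\longrightarrow(\mathbb{RP}^n)^k .$$
Assign to each $n$-cell the degree mod 2 of this section on its boundary. This cochain represents the top Stiefel–Whitney class of the bundle [13, §12].

The bundle is a sum of $n$ nontrivial line bundles. Its top class is therefore a product of $n$ nonzero linear forms in
$$\mathbb F_2[t_1,\dots,t_k]/(t_1^{n+1},\dots,t_k^{n+1}).$$
There are no relations in degree $n$, so this product is nonzero. Some cell thus has odd degree. Let $h$ be $H$ composed with the attaching map of a lift of that cell. ∎

### Proof of Proposition 2

**Step 1: Choice of weight.** The set $\mathcal W=\{w\cdot\nu:\nu\in\mathbb N_0^{m+1}\}$ meets each bounded interval in a finite set. Selecting brackets in order of increasing weight, we find $B_1,\dots,B_n$ whose values at $x$ form a basis and such that
$$\Delta(x)\in\operatorname{span}\{B_j(x):w(B_j)\le w(\Delta)\} \tag{3.4}$$
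for every bracket $\Delta$. For neutralized $\Delta$, only the $B_j$ with $w(B_j)<w(\Delta)$ are needed. In particular, **no $B_j$ is bad**.

Let $w'\ge w$ (componentwise) be so close to $w$ that each $w'(B_j)$ is less than the successor of $w(B_j)$ in $\mathcal W$. Then $w(B_j)<w(\Delta)$ implies $w'(B_j)<w'(\Delta)$. So all bad brackets remain neutralized for $w'$.

After an arbitrarily small increase of $w$, we may therefore assume that $0<w_0<w_i$ for $i\ge1$, and that $w_0,\dots,w_m$ are rationally independent. We choose the $B_j$ anew for this weight.

**Step 2: Approximation.** Adjoin time as a coordinate. On $\mathbb R^{1+n}$ put
$$X_0=B_0=\partial_t+f,\qquad X_i=g_i,\qquad p=(0,x).$$
Lie monomials in these fields that contain some $X_i$, $i\geq1$, coincide with the corresponding brackets. Let $r_j=w(B_j)$ for $0\le j\le n$, and define
$$\Theta(z_0,z)=e^{z_nB_n}\circ\dots\circ e^{z_1B_1}\circ e^{z_0f}(x).$$
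The map $\zeta=(z_0,z)\mapsto(z_0,\Theta(z_0,z))$ gives coordinates near $p$. In these coordinates every smooth function $\phi$ satisfies
$$\partial^\alpha\phi(0)=(B_0^{\alpha_0}\cdots B_n^{\alpha_n}\phi)(p). \tag{3.5}$$

We recall an argument of [3]. For Lie monomials $C_1,\dots,C_k$, the functional $\phi\mapsto(C_1\cdots C_k\phi)(p)$ is a linear combination of the functionals (3.5) with $r\cdot\alpha\le\sum_l w(C_l)$. This follows by induction on $k$. Exchanging adjacent factors adds a product with fewer factors and the same total weight. The leftmost factor enters only through its value at $p$, so by (3.4) it may be replaced by a combination of the $B_j$ of no greater weight. Bring each factor to the left in turn, replace it, and finally sort the factors.

Applying this to $\phi=z_j$ shows that $\partial^\alpha(X_iz_j)(0)=0$ whenever $r\cdot\alpha<r_j-w_i$. Let $\hat X_i$ be the field whose $j$th component is the sum of the Taylor terms of $X_iz_j$ with $r\cdot\alpha=r_j-w_i$. Put $\Lambda_\varepsilon\zeta=(\varepsilon^{r_j}z_j)_{j=0}^n$. By Taylor's formula,
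$$X_i^\varepsilon:=\varepsilon^{w_i}\Lambda_\varepsilon^{-1}X_i\circ\Lambda_\varepsilon\longrightarrow\hat X_i\qquad(\varepsilon\to0), \tag{3.6}$$
with all derivatives, uniformly on compact sets. The limit fields have four properties.

(i) The $j$th component of $\hat X_i$ involves only variables of weight less than $r_j$. Successive integration shows that $\varphi$ is polynomial and that solutions exist for all time. Along them $\dot z_0=1$.

(ii) By rational independence, each monomial $\zeta^\alpha$ in that component satisfies $\sum_k\alpha_k\nu(B_k)=\nu(B_j)-\nu(X_i)$. For $\sigma\in(\mathbb R\setminus\{0\})^{m+1}$ put $\delta_\sigma\zeta=(\sigma^{\nu(B_j)}z_j)_{j=0}^n$. Then
$$\hat X_i(\delta_\sigma\zeta)=\sigma_i^{-1}\delta_\sigma\hat X_i(\zeta). \tag{3.7}$$

(iii) By (3.6), the monomials $B_0,\dots,B_n$ formed from the $\hat X_i$ give the standard basis at $0$. They are thus independent near $0$, and by (3.7) with $\sigma_i=\varepsilon^{w_i}$ they are independent everywhere.

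(iv) If $f(x)=0$, then $\Theta$ does not depend on $z_0$, and neither do the components of the $\hat X_i$.

By (i) and (iii), Lemma 1 applies with $d=n+1$.

**Step 3: A family of controls with nonzero degree.** Let
$$\mathcal U=\Big\{(\tau_k,v^k)_{k=1}^n\in P^n:\ \tau_k>0,\ \sum_k\tau_k=1\Big\}.$$
This is a relatively open convex set of dimension $n(m+1)-1$. We identify $q\in\mathcal U$ with the control $v$ on $[0,1]$ that takes the successive values $v^k$ for times $\tau_k$.

Let $z^+(s,q)$ and $z^-(s,q)$ be the $z$-components of the solutions of $\dot\zeta=\hat X_{v(s)}(\zeta)$ with $\zeta(0)=(0,0)$ and $\zeta(1)=(1,0)$, respectively. Put
$$E(q)=z^+(1,q),\qquad Z=E^{-1}(0).$$
We show that there is a continuous map $h$ from the closed unit ball $\mathbb B\subset\mathbb R^n$ to $\mathcal U$ such that
$$E\circ h\ne0\ \text{ on }\partial\mathbb B,\qquad \deg(E\circ h,\mathbb B,0)\ne0. \tag{3.8}$$

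**CASE 1:** The endpoint map $\zeta_n:P^n\to\mathbb R^{n+1}$ has full rank at some $q\in Z$.

Its zeroth component is $\sum\tau_k$, so $E:\mathcal U\to\mathbb R^n$ is a submersion at $q$. Let $h$ parametrize a small $n$-dimensional ball centered at $q$ and transverse to $\ker dE(q)$. Then (3.8) holds.

**CASE 2:** The map $\zeta_n$ has rank at most $n$ at every point of $Z$.

Multiplying all durations by $s>0$ replaces $\zeta_n$ by $\delta_{(s,\dots,s)}\zeta_n$, by (3.7). Let $S$ be the set of all such rescalings of points of $Z$. Then $S$ is semialgebraic, $\dim S=\dim Z+1$, and $\zeta_n$ has rank at most $n$ at each point of $S$. Moreover, $\zeta_n(S)$ lies on the $z_0$-axis. Lemma 1 gives $\dim S\le nm+\frac12$. Since dimensions are integers,
$$\dim Z\le nm-1=\dim\mathcal U-n .$$

Thus $Z$ is closed in $\mathcal U$ and is a finite union of submanifolds of codimension at least $n$. By convexity and transversality, $\mathcal U\setminus Z$ is nonempty and $(n-2)$-connected.

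By uniqueness of solutions, $z^+(s,q)=z^-(s,q)$ holds for a given $s$ if and only if $q\in Z$. Letting $s$ run from $\frac12$ to $1$, we see that
$$D(q)=z^+(\tfrac12,q)-z^-(\tfrac12,q)$$
has zero set $Z$ and is homotopic to $E$ as a map $\mathcal U\setminus Z\to\mathbb R^n\setminus\{0\}$.

The map $D$ has the following symmetries. Changing the sign of the $i$th input multiplies $D_j$ by $(-1)^{\nu_i(B_j)}$. This is (3.7) with $\sigma_i=-1$ and all other entries equal to $1$.

If $f(x)=0$, we also use the reversal $\mathcal R:v(s)\mapsto v(1-s)$. Let $J=\operatorname{diag}((-1)^{|\nu(B_j)|})_{j=1}^n$, where $|\nu|=\nu_0+\dots+\nu_m$. By (iv) and (3.7) with $\sigma=(-1,\dots,-1)$, if $z(s)$ is a solution for $v$, then $Jz(1-s)$ is a solution for $\mathcal Rv$. Hence
$$z^\pm(s,\mathcal Rq)=Jz^\mp(1-s,q),\qquad D(\mathcal Rq)=-JD(q).$$

These commuting involutions define actions on $\mathcal U\setminus Z$ and on $\mathbb R^n$ for which $D$ is equivariant. The group is $\mathbb Z_2^m$, or $\mathbb Z_2^{m+1}$ if $f(x)=0$.

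Every coordinate $j$ is reversed by some generator. This is clear if $\nu_i(B_j)$ is odd for some $i\ge1$. Otherwise, since $B_j$ is not bad, $f(x)=0$ and $\nu_0(B_j)$ is even. Then $-J$ reverses the coordinate.

Lemma 2 now gives $h:\partial\mathbb B\to\mathcal U\setminus Z$ for which $D\circ h$, and so $E\circ h$, has odd degree. Extending $h$ to $\mathbb B$ by convexity gives (3.8).

**Step 4: Return to (1.1).** Choose $\eta>0$ with $|E\circ h|>3\eta$ on $\partial\mathbb B$. Define $E^\varepsilon$ like $E$, with $X_i^\varepsilon$ in place of $\hat X_i$. The controls in $h(\mathbb B)$ are bounded by a constant $C$. By (3.6) and Gronwall's inequality, for small $\varepsilon$ the map $E^\varepsilon$ is defined on $h(\mathbb B)$ and differs there from $E$ by at most $\eta$. By (3.8), $E^\varepsilon\circ h$ takes every value $z$ with $|z|\le\eta$.

Put $T=\varepsilon^{w_0}$. If $\zeta(s)$ solves the rescaled system with control $v$, then $\Lambda_\varepsilon\zeta(t/T)$ solves the original one with $u_i(t)=\varepsilon^{w_i-w_0}v_i(t/T)$. So for every $|z|\le\eta$, a control with at most $n-1$ switchings achieves
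$$\pi(T,x,u)=\Theta\big(T,(\varepsilon^{r_j}z_j)_{j=1}^n\big),\qquad |u_i|\le C\varepsilon^{w_i-w_0}. \tag{3.9}$$

These endpoints fill a neighborhood of $e^{Tf}x$, and $|u|\le\mu$ for small $\varepsilon$. Finally, for fixed $\varepsilon$, a small enough change of the initial point changes $E^\varepsilon$ by at most $\eta$ on $h(\mathbb B)$. The same degree argument then applies. ∎

### Proof of Proposition 3

Under A1 a suitable constant control decreases $V$, and under A2 the zero control does.

Assume A3. Let $\omega=w(\Delta)$, and choose $\omega_1$ strictly between $\omega$ and its successor in $\mathcal W$. Enlarge the system by $n$ auxiliary inputs. Their vector fields are the coordinate fields $\partial_1,\dots,\partial_n$, each with weight $\omega_1$.

The brackets of the enlarged system span $\mathbb R^n$. A bad bracket of weight at most $\omega$ belongs to the original system, and is neutralized by hypothesis. Every other bad bracket has weight greater than $\omega_1$: either its weight lies in $\mathcal W$, or it contains an auxiliary field at least twice. It is therefore neutralized by the auxiliary fields.

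Thus the proof of Proposition 2 applies to the enlarged system. In its Step 1, take the perturbed weight $w'\ge w$ so that $w'(\Delta)<\omega_1$. By (3.4) and (2.1), there is $j\geq1$ with
$$\beta:=(B_jV)(x)\neq0,\qquad r_j\le w'(\Delta)<\omega_1 .$$
By (3.9), in time $T=\varepsilon^{w_0'}$ the enlarged system reaches
$$x_\varepsilon=e^{sB_j}e^{Tf}x,\qquad s=-\eta\,\varepsilon^{r_j}\operatorname{sgn}\beta,$$
with at most $n-1$ switchings.

If $iw_0'\le r_j$, then $iw_0<\omega_1$. Hence $iw_0\le\omega$, and $(f^iV)(x)=0$. Taylor's formula gives $V(e^{Tf}x)=V(x)+o(\varepsilon^{r_j})$, and therefore
$$V(x_\varepsilon)=V(x)-\eta|\beta|\varepsilon^{r_j}+o(\varepsilon^{r_j}).$$

By (3.9), the auxiliary inputs have $L^1$ norm $O(\varepsilon^{\omega_1})$. By Gronwall's inequality, setting them to zero moves the endpoint by $O(\varepsilon^{\omega_1})=o(\varepsilon^{r_j})$. What remains is a control for (1.1) that decreases $V$, has at most $n-1$ switchings, and tends to zero with $T$.

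In all three cases the controls stay bounded as $T\to0$, so the second inequality in (1.2) holds for small $T$. Under the additional hypothesis on $fV$, use $u_i=-(\xi(|x|)+1)\operatorname{sgn}(g_iV)(x)$ at points satisfying A1, and $|u|\le1$ elsewhere. Proposition 1 gives both stabilization statements. ∎

### Proof of Proposition 4

Work in the free associative algebra on letters $\mathsf f,\mathsf g$, with the words as an orthonormal basis. Let $I$ be the two-sided ideal generated by $[\mathsf f,\mathsf g]$.

The polynomial $\Delta$ is a combination of left-normed monomials beginning with $[\mathsf f,\mathsf g]$. For $A\in I$ and letters $c,c'$, the Jacobi identity gives
$$[[A,c],c']-[[A,c'],c]=[A,[c,c']]\in I^2 .$$
So all such monomials of the given multidegree are congruent modulo $I^2$. Their sum is $\lambda_{N+1,j}$. Hence
$$\Delta=\gamma\lambda_{N+1,j}+R,\qquad \gamma\in\mathbb R,\quad 0\ne R\in I^2,$$
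where $R$ has the same multidegree as $\Delta$.

The element $R$ is a combination of terms $W_1[\mathsf f,\mathsf g]W_2[\mathsf f,\mathsf g]W_3$, where the $W_i$ are words. Pair such a term with a product $\ell_1\cdots\ell_{N+1}$ of linear forms in $\mathsf f,\mathsf g$. The result contains the factors $\det(\ell_i,\ell_{i+1})$ for two disjoint pairs of adjacent positions. Consequently, for all linear forms $\ell,\ell'$ and all $a,b\geq0$,
$$\langle R,\ell^a\ell'^{\,b}\rangle=0,\qquad \langle R,\ell^a\ell'\ell^b\rangle=0. \tag{3.10}$$

For $\ell=\mathsf f+s\mathsf g$ we have
$$\sum_{i=1}^Ns^{i-1}\lambda_{N+1,i}=[\dots[[\ell,\mathsf g],\ell],\dots,\ell],$$
which is a combination of the products $\ell^a\mathsf g\ell^b$. By (3.10), $R$ is orthogonal to $\lambda_{N+1,j}$. Thus $\langle R,\Delta\rangle=|R|^2\ne0$.

Take as state space the quotient of the algebra by the words of length greater than $N+1$. Set
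$$f(y)=y\mathsf f,\qquad g(y)=y\mathsf g,\qquad V(y)=\langle R,y\rangle,\qquad x=1 .$$
Then $(WV)(x)=\langle R,W\rangle$ for every word $W$, which proves items 1 and 2. A state reached with at most one switching has the form $e^{t\ell}e^{t'\ell'}$. By (3.10), $V$ vanishes there, which proves item 3. ∎

## IV. An Illustrative Example

Let $n\ge2$, $k=n-1$ and $y=(x_1,\dots,x_k)$. Consider
$$\dot x_1=-2x_1+u,\qquad \dot x_i=-2x_i+x_{i-1}\quad(2\le i\le k),\qquad \dot x_n=\sin^3x_k, \tag{4.1}$$
together with
$$V(x)=|y|^2+\log(1+x_n^2).$$

**CLAIM.** *System (4.1) and $V$ satisfy the hypotheses of Proposition 3. The hypotheses of Proposition 2 hold at each point $(y,x_n)=(0,c)$. There is $T_0>0$ such that no control with at most $n-2$ switchings, of any size, decreases $V$ from $(0,c)$ in a time $T\le T_0$.*

For $c\neq0$, every neighborhood of the equilibrium $(0,c)$ contains points where $V$ is smaller. So the claim shows that $n-1$ is optimal in both Propositions 2 and 3.

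*Proof of Claim.* The derivative of $\log(1+s^2)$ is bounded by $1$ in absolute value, and $|\sin^3s|\le s^2$. Hence $fV\le-|y|^2$, and A2 holds where $y\ne0$.

The point reflection about $(0,c)$ preserves $f$ and reverses $g=\partial_1$. So every bracket containing $g$ an even number of times vanishes at $(0,c)$. For $i<k$ we have $[\partial_i,f]=-2\partial_i+\partial_{i+1}$, so $\partial_1,\dots,\partial_k$ are constant linear combinations of brackets. At $y=0$,
$$[\partial_k,[\partial_k,[\partial_k,f]]]=6\partial_n .$$
Thus the brackets span $\mathbb R^n$, and Proposition 2 applies. For $c\ne0$ we have $f=0$ and $DV\ne0$ at $(0,c)$, so A3 holds as well.

Now let $T\le1$, and let $u$ have at most $k-1$ switchings. There is a polynomial
$$p(s)=\pm\prod_{i=1}^l(s-s_i),\qquad l\le k-1,$$
with distinct roots in $[0,T]$, such that $pu\ge0$. Put $\tilde u(s)=e^{2s}u(s)$. Along the trajectory from $(0,c)$,
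$$e^{2t}x_i(t)=\int_0^t\frac{(t-s)^{i-1}}{(i-1)!}\,\tilde u(s)\,ds,\qquad 1\le i\le k .$$
So every polynomial $L$ of degree at most $k-1$ satisfies
$$\int_0^TL\tilde u=e^{2T}\sum_{i=1}^k(-1)^{i-1}L^{(i-1)}(T)\,x_i(T). \tag{4.2}$$

Fix $t\le T$. Let $\psi(s)=(t-s)^{k-1}/(k-1)!$ for $s\le t$, and $\psi(s)=0$ for $s>t$. The divided differences of $\psi$ of order at most $k-1$ are bounded by $1$ on $[0,1]$.

Let $L$ be the Lagrange interpolant of $\psi$ at $s_1,\dots,s_l$, with $L=0$ if $l=0$. By Newton's formula, its coefficients are bounded in terms of $n$ alone, and $|\psi-L|\le|p|$. Applying (4.2) to $L$ and to $p$ gives
$$|x_k(t)|\le\Big|\int_0^T\psi\tilde u\Big|\le\Big|\int_0^TL\tilde u\Big|+\int_0^Tp\tilde u\le C_n|y(T)|,$$
where $C_n$ depends only on $n$. Consequently,
$$V(x(T))-V(x(0))\ge|y(T)|^2-\int_0^Tx_k^2\,dt\ge(1-C_n^2T)\,|y(T)|^2 .$$
This is nonnegative for $T\le T_0=\min\{1,C_n^{-2}\}$. ∎

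## V. Conclusion

The fields $\lambda_{\kappa,j}$ are, up to scalars, the only Lie polynomials that can serve in the pointwise one-switching criterion P2(i) of [7]. When the bad brackets are individually neutralized, arbitrary brackets can be used with $n-1$ switchings, whatever their length. This holds both for local controllability and for decreasing a Lyapunov function, and the number cannot be lowered in any dimension.
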